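\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\floatstyle{ruled}
\newfloat{algorithm}{t}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\me}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\operatorname{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\title{Graph Sparsification by Negatively Correlated\\ Spanning Trees: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

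\begin{abstract}
Fung and Harvey proved that $O(\log^2(n)/\eps^2)$ uniformly random spanning trees
form a cut sparsifier. Their proof applies to every negatively correlated distribution
on spanning trees that has the same edge marginals as the uniform one.
We determine how few trees suffice in this generality.
For every $\rho \le \ln n - 3\ln\ln n$ we construct a weighted graph and a (non-uniform)
distribution of this kind for which $\rho$ independent trees, however they are reweighted,
distort the cuts by a factor $\exp(\Omega(n\me^{-\rho}))$ with probability $0.99$.
The previous lower bound on this factor was about $n^{1/\rho}$.
In the same range of $\rho$, we show that the exponent $n\me^{-\rho}$ is optimal up to a
constant factor, and we give simple unweighted examples with distortion $\Omega(n/\log^3 n)$.
In contrast, for any fixed $\beta>1$, taking $\beta\ln n$ trees gives constant distortion
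with high probability, for every graph and every such distribution.
\end{abstract}

\section{Introduction}

A \emph{cut sparsifier} of a graph is a sparse, reweighted subgraph in which all cuts have
roughly their original values.
Bencz\'ur and Karger~\cite{BK} showed that independently sampling
$O(n\log n/\eps^2)$ edges, with suitable probabilities, preserves every cut to within
$1\pm\eps$. Spielman and Srivastava~\cite{SS} showed that the probabilities can be taken
proportional to weight times effective resistance.
The factor $\log n$ is forced by connectivity.
On a path made of large bundles of parallel edges, $\rho$ rounds of independent sampling
lose about $n\me^{-\rho}$ bundles, so about $\ln n$ rounds are needed to get any finite
approximation.

A natural remedy is to sample a whole spanning tree in each round.
Goyal, Rademacher and Vempala~\cite{GRV} proved that two uniformly random spanning trees
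approximate the cuts of a bounded-degree graph to within $O(\log n)$.
Fung and Harvey~\cite{FH} (see also~\cite{FHHP}) proved that, in any graph,
$O(\log^2 n/\eps^2)$ such trees give a $1\pm\eps$ approximation.
Kyng and Song~\cite{KS} extended this to spectral approximation, and
Kaufman, Kyng and Sold\`a~\cite{KKS} reduced the number of trees to $O(\log n/\eps^2)$.

The last two results rely on strong forms of negative dependence.
The proof of Fung and Harvey needs only two facts about the tree:
its edges have the right marginals, and they are negatively correlated.
Many distributions have both properties, including those produced by
randomized pipage rounding and swap rounding~\cite{CCPV,CVZ},
and the theorem of Fung and Harvey holds for all of them.
We ask how far it can be improved.
\begin{itemize}
\item Does the guaranteed connectivity of these distributions allow us to use
fewer rounds than independent sampling, if we accept a weak approximation?
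\item How does the worst-case approximation factor depend on the number of trees?
\end{itemize}
Fung and Harvey gave an example in which $\rho$ trees lose a factor $\Omega(n^{1/\rho})$.
This leaves room for a factor $\sqrt n$ with two trees, and a constant factor with
$0.01\ln n$ trees.
We show that the true worst case is far larger: its logarithm has order
$n\me^{-\rho}$, the number of bundles lost by independent sampling on the path.
This holds for $\rho$ almost up to $\ln n$, and it gives a negative answer to the first question.

\subsection{Notation}

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge 3$ vertices and positive
edge weights $u$.
For $x\in\bR^E$ and $F\subseteq E$ we write $x(F)=\sum_{e\in F}x_e$.
For $\emptyset\ne S\subsetneq V$, the cut $\delta(S)$ consists of the edges with exactly one end
in $S$. The set of edges with both ends in $U$ is $E[U]$.
The \emph{effective conductance} $c_e$ is the reciprocal of the effective resistance
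between the ends of $e$. It is at most the weight of any cut containing $e$.
We put $p_e=u_e/c_e$.

The letter $\tau$ denotes the \emph{uniform} spanning tree, which equals $T$ with probability
$\prod_{e\in T}u_e/Z(G)$, where $Z(G)$ is the normalizing constant.
A \emph{sampler} for $G$ is a distribution on spanning trees $T$ such that
$\Pr[e\in T]=p_e$ for every edge $e$, and
\begin{equation}\label{eq:nc}
\Pr[F\subseteq T]\le\prod_{e\in F}p_e,
\qquad
\Pr[F\cap T=\emptyset]\le\prod_{e\in F}(1-p_e)
\qquad\forall F\subseteq E.
\end{equation}
The law of $\tau$ is a sampler~\cite[Ch.~4]{LP}. In particular $p(E)=n-1$.

Given independent trees $T_1,\dots,T_\rho$ from a sampler, the \emph{standard weights} are
$w_e=(c_e/\rho)\cdot|\{j: e\in T_j\}|$, as in~\cite{FH}.
The \emph{distortion} of any non-negative weights $w$ is
\[
\dist(w)~=~\max_{S}\frac{w(\delta(S))}{u(\delta(S))}\;\cdot\;
\max_{S}\frac{u(\delta(S))}{w(\delta(S))},
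\]
which we take to be infinite if $w$ vanishes on some cut.

\subsection{Our results}

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and let $1\le\rho\le\ln n-3\ln\ln n$.
There are an $n$-vertex graph with positive integer weights and a sampler for it
such that, with probability at least $0.99$, every $w\ge0$ supported on
$T_1\cup\dots\cup T_\rho$ has
\[
\dist(w)~\ge~\exp\big(\Omega(n\me^{-\rho})\big).
\]
\end{theorem}

So any constant number of trees can have distortion $2^{\Omega(n)}$, and
$0.99\ln n$ trees can have distortion $\exp(\Omega(n^{0.01}))$.
The example uses exponentially large weights, but the failure of sparsification
does not depend on them.

\begin{theorem}\label{thm:simple}
For $n$ and $\rho$ as in Theorem~\ref{thm:lower}, there are a simple unweighted $n$-vertex graph
and a sampler for it such that, with probability at least $0.99$, every $w\ge0$ supported on
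$T_1\cup\dots\cup T_\rho$ has $\dist(w)=\Omega(n/(\rho^2\log n))$.
\end{theorem}

Both theorems are proven in Section~\ref{sec:lower}.
The samplers are obtained by pipage rounding, with the heavy edges of the example rounded first.
Apart from the example of Fung and Harvey, the closest earlier lower bounds that we know are
those of Kyng and Song~\cite{KS}: one uniform tree can overestimate a cut by
$\Omega(\log n/\log\log n)$, and accuracy $1\pm\eps$ can require $\Omega(\log n/\eps^2)$ trees.

Our next result, proven in Section~\ref{sec:below}, shows that the exponent in
Theorem~\ref{thm:lower} is the right one. The bound does not depend on the edge weights.

\begin{theorem}\label{thm:upper}
For every graph, every sampler and every $\rho\ge1$, the standard weights satisfy
\[
\Ex[\,\ln\dist(w)\,]~\le~13\,n\me^{-\rho}+O\big(\rho\log^2(\rho n)\big).
\]
\end{theorem}

To locate the threshold we also need a bound, with the exact constant, for $\rho$ slightly
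above $\ln n$. Let $g(\eps)=(1+\eps)\ln(1+\eps)-\eps$.

\begin{theorem}\label{thm:above}
For every graph, every sampler and every $\rho\ge1$, the standard weights satisfy
\begin{align*}
\Pr\big[\,\exists S: w(\delta(S))>(1+\eps)\,u(\delta(S))\,\big]&\le 5n\,\me^{-\rho g(\eps)}
&&(\eps>0),\\
\Pr\big[\,\exists S: w(\delta(S))<(1-\eps)\,u(\delta(S))\,\big]&\le 5n\,\me^{-\rho g(-\eps)}
&&(0<\eps<1).
\end{align*}
\end{theorem}

This is proven in Section~\ref{sec:above}.
For independent sampling, bounds of this form follow from the matrix Chernoff
inequality~\cite{Tropp}. Versions of that inequality are known for pipage rounding~\cite{HO}
and for homogeneous strongly Rayleigh distributions~\cite{KS,KKS}.
Theorem~\ref{thm:above} concerns only cuts, but it needs no dependence assumption
beyond~\eqref{eq:nc}.

\begin{corollary}\label{cor:threshold}
Let $D(n,\rho)$ be the supremum, over all $n$-vertex weighted graphs and all samplers,
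of the median distortion of the standard weights. For large $n$:
\begin{itemize}
\item if $1\le\rho\le\ln n-3\ln\ln n$ then $D(n,\rho)=\exp(\Theta(n\me^{-\rho}))$;
\item if $\rho\ge\beta\ln n$ for a fixed $\beta>1$ then $D(n,\rho)$ is bounded by a
constant depending only on $\beta$.
\end{itemize}
\end{corollary}
\begin{proof}
In the first case $n\me^{-\rho}\ge\ln^3 n$, so the statement follows from
Theorems~\ref{thm:lower} and~\ref{thm:upper} and Markov's inequality.
The second case follows from Theorem~\ref{thm:above}, since $g(\me-1)=1$ and
$g(-\eps)\to1$ as $\eps\to1$.
\end{proof}

\subsection{Scope of the lower bounds}

The graph and the sampler in Theorems~\ref{thm:lower} and~\ref{thm:simple}
depend on $n$ and $\rho$, and the sampler is not the uniform distribution.
Indeed, a single uniform tree has polynomial distortion with high probability
(see Section~\ref{sec:twofacts}).
Thus Theorem~\ref{thm:lower} exponentially separates the uniform tree from another
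negatively correlated tree with exactly the same marginals.
It also shows that any polynomial guarantee for $0.99\ln n$ uniform trees in general graphs
must use some further property of the uniform distribution.
We do not know whether the lower bounds persist when \eqref{eq:nc} is strengthened
to negative association.

\section{Lower bound on the number of trees}\label{sec:lower}

In this section we prove Theorems~\ref{thm:lower} and~\ref{thm:simple}.
We want a vertex that has both very heavy and very light edges, and a sampler that misses
all of its heavy edges with probability about $1/\me$.
The marginals are the obstacle.
For any edge set $F$, the expected value of $\rank(F)-|T\cap F|$ is the same for all samplers.
If there is a large gap between heavy and light weights, then the uniform tree almost
always spans the heavy edges, and hence so does every sampler.

We therefore fill the gap with a sequence of layers whose weights double.
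These layers place $p$ deep inside the spanning tree polytope, so deep that the
values on the heavy edges can be rearranged almost freely
while all other values stay fixed.

\subsection{The graph}\label{sec:graph}

Let $\lambda=2^{-11}$. Degrees are always weighted.
A \emph{block} between disjoint vertex sets $A$ and $B$ is a weighted bipartite graph in which
all vertices of $A$ have the same degree $d_A$, all vertices of $B$ have the same degree $d_B$,
and the second singular value of the $A\times B$ weight matrix is at most
$\lambda\sqrt{d_Ad_B}$.
A complete bipartite graph with equal weights is an example.
We use two standard properties.
The first is the expander mixing lemma~\cite{HLW}.
The second holds because the non-zero eigenvalues of the normalized Laplacian are at least
$1-\lambda\ge1/2$.
\begin{itemize}
\item[(B1)] If $A'\subseteq A$ and $B'\subseteq B$ have densities $a$ and $b$, then the
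fraction of the block's weight that lies between them differs from $ab$ by at most
$\lambda\sqrt{a(1-a)b(1-b)}$.
\item[(B2)] Any demand vector $\chi$ on $A\cup B$ with sum zero can be routed in the block by a
flow of energy at most $2\sum_{v\in A}\chi_v^2/d_A+2\sum_{v\in B}\chi_v^2/d_B$.
\end{itemize}

The construction has integer parameters $r,\ell,m$ and positive real parameters $d,K$.
Put $d_i=2^id$ and $\eta=1/(10\rho)$. We require
\begin{equation}\label{eq:params}
r\ge100\,\me^{\rho+1},\qquad \ell\ge2^{34}r,\qquad m\ge2,\qquad
\frac{d_1\ell}{\eta r}~\le~K~\le~\frac{\eta\, d_m\ell}{4r}.
\end{equation}
The vertices fall into \emph{classes}: a set $Y$ of $r$ \emph{sites}, a set $H$ of $2r$
\emph{hubs}, and \emph{layers} $X_1,\dots,X_m$ of size $\ell$ each. Let $X=\bigcup_iX_i$.
The edges are as follows.
\begin{itemize}
\item For $i<m$, a block between $X_i$ and $X_{i+1}$, with all degrees equal to $32d_i$.
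\item For $i\le m$, a block between $X_i$ and $H$, with degree $d_i$ on the side of $X_i$.
\item A block between $X_1$ and $Y$, with degree $d_1$ on the side of $X_1$.
\item A \emph{heavy} edge of weight $K/(2r)$ between every site and every hub.
\end{itemize}
We also require every vertex of a layer to have a \emph{twin}, meaning another vertex of that
layer with the same neighbors and the same edge weights.
Note that a vertex of $X_i$ has degree at most $64d_i$ in $G$, and degree at least $d_i$ in
each of its blocks.

The next two claims are proven in Appendix~\ref{app:claims}.

\begin{claim}\label{clm:marg}
\begin{enumerate}
\item[(a)] Every edge $e$ between $X_i$ and $X_{i+1}$ has $p_e\le 4u_e/(32d_i)$.
\item[(b)] For $x\in X$, the edges from $x$ to $H\cup Y$ have total marginal at most $1/2$.
Hence $p(\delta(x))\le9$.
\item[(c)] Every heavy edge $e$ has $(1+\eta)^{-1}\le 2r\,p_e\le1+\eta$.
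\end{enumerate}
\end{claim}

\begin{claim}\label{clm:leaf}
Let $x\in X$ and $e\in\delta(x)$. The probability that $e$ is the only edge of $\tau$ at $x$
is at least $2^{-16}\,u_e/u(\delta(x))$.
\end{claim}

Let $M$ be the total marginal of the heavy edges.
By Claim~\ref{clm:marg}(c), $M\le(1+\eta)r\le2r$, and the heavy edges have total marginal
at most $2$ at each site and at most $1$ at each hub.

\subsection{The heavy edges can be rearranged}

By Edmonds' theorem~\cite{Edmonds}, the convex hull of the spanning trees of $G$ is
\[
P~=~\big\{\,z\in\bR_{\ge0}^E \;:\; z(E)=|V|-1,\ \ z(E[U])\le|U|-1
\text{ for all non-empty } U\subseteq V\,\big\}.
\]

\begin{lemma}\label{lem:polytope}
Let $z\ge0$ agree with $p$ on all edges that are not heavy.
Suppose that the $z$-values of the heavy edges sum to $M$, and that they sum to at most $1$
at each hub. Then $z\in P$.
\end{lemma}
\begin{proof}
Clearly $z(E)=p(E)$. Fix a non-empty $U\subseteq V$.
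If $U$ contains no site then $z(E[U])=p(E[U])$, so assume that it contains one.
Let $s=|U|-1-p(E[U])$ be the slack of $p$ at $U$.
Then $s+1$ is the expected number of components that $\tau$ induces on $U$.
Each vertex of $U\cap X$ that is a leaf of $\tau$ with its neighbor outside $U$ is a component
by itself, and there is at least one more component, containing a site.

Suppose that a layer $X_i$ and a class $B$ are joined by a block.
Let $\phi(X_i,B)$ be the fraction of that block's weight that lies between $X_i\cap U$ and
$B\setminus U$.
The block carries at least $1/64$ of the degree of each vertex of $X_i$, so
Claim~\ref{clm:leaf} gives
\begin{equation}\label{eq:slack}
s~\ge~2^{-22}\,\ell\,\phi(X_i,B)~\ge~2^{12}\,r\,\phi(X_i,B).
\end{equation}
The \emph{density} of a class is the fraction of its vertices that lie in $U$.
Let $\gamma=1/32$. There are three cases.

\paragraph{Case 1:} \emph{some layer $X_i$ of density at least $\gamma$ is joined by a block to a
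class $B$ of density at most $1-\gamma$.}
By (B1), $\phi(X_i,B)\ge\gamma^2-\lambda=2^{-11}$.
So $s\ge2r\ge M\ge z(E[U])-p(E[U])$, as required.

\paragraph{Case 2:} \emph{some layer has density at least $\gamma$, but Case 1 does not hold.}
Every class joined to that layer then has density above $1-\gamma$.
Since $m\ge2$, repeating this observation shows that all classes have density above $1-\gamma$.
Let $B$ be a class of least density, say $1-\beta$, and let $X_i$ be a layer joined to it.
By (B1), $\phi(X_i,B)\ge(1-\gamma)\beta-\lambda\beta\ge\beta/2$, so $s\ge2^{11}\beta r$.
On the other hand, $z(E[U])-p(E[U])$ is at most the total marginal of the heavy edges
outside $E[U]$, which is at most
$2|Y\setminus U|+|H\setminus U|\le4\beta r\le s$.

\paragraph{Case 3:} \emph{every layer $X_i$ has density $a_i<\gamma$.}
Here we bound $z(E[U])$ directly.
By (B1) and Claim~\ref{clm:marg}(a), the edges of $E[U]$ between $X_i$ and $X_{i+1}$ contribute
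at most
\[
4\ell\big(a_ia_{i+1}+\lambda\sqrt{a_ia_{i+1}}\big)~\le~2(\gamma+\lambda)(a_i+a_{i+1})\,\ell.
\]
The sum over $i$ is at most $|U\cap X|/2$.
The edges from $U\cap X$ to $H\cup Y$ contribute at most $|U\cap X|/2$, by
Claim~\ref{clm:marg}(b). The heavy edges contribute at most $|U\cap H|$.
Since $U$ contains a site, the total is at most $|U|-1$.
\end{proof}

\subsection{The sampler}

A \emph{pipage step} takes a point $z\in P$ and two edges $e\ne f$. It adds a random amount of
mean zero to $z_e$ and subtracts the same amount from $z_f$, without leaving $P$.
The functions $\prod_{e\in F}z_e$ and $\prod_{e\in F}(1-z_e)$ are concave along such a direction,
so a pipage step does not increase their expectations.
Hence any bounded sequence of pipage steps that starts at $p$ and ends at a spanning tree
defines a sampler.
This is the argument of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ}.
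We also use the fact that, from any point of $P$, randomized pipage rounding reaches a
spanning tree in a bounded number of pipage steps~\cite{CCPV,CVZ}.

\begin{algorithm}
\textbf{procedure} RoundHeavyFirst($G$)\\
\textbf{input:} The graph of Section~\ref{sec:graph}, with a fixed order on the hubs\\
\textbf{output:} A spanning tree of $G$
\begin{enumerate}
\setlength{\itemsep}{1pt}
\item[0.] Set $z=p$.
\item[1.] For each hub, while two of its heavy edges $e,f$ have positive value:
with probability $z_e/(z_e+z_f)$ move all of the value of $f$ to $e$, and otherwise move all
of the value of $e$ to $f$.
\item[2.] While two heavy edges are fractional: take the first two in the order of their hubs,
and apply the pipage step that makes at least one of them integral in each outcome.
\item[3.] Round $z$ to a spanning tree by randomized pipage rounding.
\end{enumerate}
\caption{A sampler that often misses all heavy edges at a site.}
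\label{alg:sampler}
\end{algorithm}

Consider Algorithm~\ref{alg:sampler}.
Phase 1 preserves the total value of the heavy edges at each hub.
In Phase 2 each hub has at most one heavy edge of positive value, and that value stays in $[0,1]$.
So $z$ remains in $P$ by Lemma~\ref{lem:polytope}, and the algorithm is a sampler.

Call a site \emph{bare} if none of $T_1,\dots,T_\rho$ contains a heavy edge at that site.

\begin{claim}\label{clm:bare}
With probability at least $0.99$, some site is bare.
\end{claim}
\begin{proof}
In Phase 1 every hub independently chooses one site, with probability proportional to the
marginal of the edge between them.
By Claim~\ref{clm:marg}(c), each of these probabilities is at most $q:=(1+\eta)^2/r$.
Say that a hub \emph{survives} if it has a heavy edge of positive value after Phase~2.
At most one heavy edge is then fractional, so at most $M+1\le(1+\eta)^2r$ hubs survive.
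The set of survivors is independent of the choices in Phase 1, because the total at each hub
does not depend on those choices.
Phase 3 never selects an edge of value zero.

Condition on the survivors in all $\rho$ rounds, and let $N$ be the number of sites chosen by no
survivor in any round. These sites are bare.
As $r\ge10/\eta$, we have $1-q\ge\me^{-q/(1-q)}\ge\me^{-(1+\eta)q}$. Therefore
\[
\Ex[N]~\ge~r(1-q)^{\rho(1+\eta)^2r}~\ge~r\,\me^{-\rho(1+\eta)^5}~\ge~r\,\me^{-\rho-1}~\ge~100.
\]
The events counted by $N$ are pairwise negatively correlated, since the choices are independent
and $1-a-b\le(1-a)(1-b)$ for $a,b\ge 0$.
So $\operatorname{Var}[N]\le\Ex[N]$, and Chebyshev's inequality gives $\Pr[N=0]\le0.01$.
\end{proof}

\begin{claim}\label{clm:dist}
Suppose that a bare site has $\nu$ neighbors in $X_1$.
Then every $w\ge0$ supported on $T_1\cup\dots\cup T_\rho$ has $\dist(w)\ge K/(64d_1\nu)$.
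\end{claim}
\begin{proof}
Let $y$ be the site. All sampled edges at $y$ lead to $X_1$, so some neighbor $x\in X_1$ has
$w(\delta(x))\ge w(\delta(y))/\nu$.
In $G$ we have $u(\delta(y))\ge K$ and $u(\delta(x))\le64d_1$.
\end{proof}

\subsection{Choosing the parameters}

It suffices to construct graphs with at most $n$ vertices.
Further vertices can be attached to a hub by pendant edges of weight one.
These edges lie in every spanning tree, and they change neither the other marginals nor the cuts
used in Claim~\ref{clm:dist}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let every block be complete bipartite with equal weights, so that any two vertices of a layer are
twins. Take
\[
r=\lceil100\,\me^{\rho+1}\rceil,\quad \ell=2^{34}r,\quad
m=\Big\lfloor\frac{n-3r}{\ell}\Big\rfloor,\quad d=1,\quad K=\frac{\eta\,d_m\ell}{4r}.
\]
Since $n\me^{-\rho}\ge\ln^3n$, we have $m=\Theta(n\me^{-\rho})$ and $\rho=o(m)$.
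In particular $2^{m-1}\ge4/\eta^2$ for large $n$, so \eqref{eq:params} holds.
By Claims~\ref{clm:bare} and~\ref{clm:dist}, with $\nu=\ell$, the distortion is at least
\[
\frac{\eta\,2^m}{512\,r}~=~2^{m-O(\rho)}~=~\exp\big(\Omega(n\me^{-\rho})\big)
\]
with probability at least $0.99$.
The weights are rational, and scaling them to integers changes neither $p$ nor the distortion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
We realize the degrees by expanders. Let $d=2^{26}$.
By Friedman's theorem~\cite{Friedman} there is a constant $n_0$, which we take to be a power of
two, such that for each $n'\ge n_0$ some simple $d$-regular graph on $n'$ vertices has all
non-trivial eigenvalues at most $3\sqrt d\le\lambda d$ in absolute value.
Its bipartite double cover is a block with $n'$ vertices on each side.

Let $\kappa$ be the least power of two that is at least $2^{34}n_0\rho$. Take
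\[
r=2^mn_0,\qquad \ell=\kappa r,\qquad K=2r,
\]
where $m$ is as large as possible subject to $3r+m\ell\le n$.
Then $r=\Theta(n/(\rho\log n))$, and the heavy edges have weight one.
For large $n$ the conditions \eqref{eq:params} hold, because $\me^\rho\le n/\ln^3n$ and
\[
\frac{d_1\ell}{\eta r}=O(\rho^2),\qquad
\frac{\eta\,d_m\ell}{4r}=\frac{d\kappa}{40\rho n_0}\,r\ge2r.
\]

Suppose that we need a block between a layer $X_i$ and a class $B$, with degree $d'$ on the side
of $X_i$. Let $n'=|B|d/d'$. In every case this is a power of two with
$n_0\le n'\le|B|/2\le\ell/2$.
Take the double cover with sides of size $n'$. Replace each vertex on one side by $\ell/n'$
copies, each vertex on the other side by $|B|/n'$ copies, and each edge by a complete bipartite
graph between the copies.
The result is simple and has the required degrees.
Its normalized weight matrix has the same non-zero singular values as before, so it is a block.
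We number each class once and for all, and always let the copies of a vertex be consecutive.
The number of copies is always even, so vertices $2j-1$ and $2j$ of a layer are twins.

Each site has $\nu=d_1\kappa=O(\rho)$ neighbors in $X_1$.
By Claims~\ref{clm:bare} and~\ref{clm:dist}, with probability at least $0.99$ the distortion is
$\Omega(r/\rho)=\Omega(n/(\rho^2\log n))$.
\end{proof}

\section{The distortion below the threshold}\label{sec:below}

In this section we prove Theorem~\ref{thm:upper}.
Our example spends about $\me^\rho$ vertices on each doubling of the weights,
and we show that this cost is unavoidable. For real $t$, define
\[
E_t~=~\{\,e\in E: c_e\ge\me^t\,\},\qquad \sigma(t)~=~\rank(E_t)-p(E_t),
\]
where the rank of an edge set is the size of its largest forest.
For every sampler, $\sigma(t)$ is the expected number of edges that must be added to $T\cap E_t$
in order to span $E_t$.
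We will show that $\sigma$ has integral less than $n$, that a level $t$ is bad with
probability $O(\sigma(t)\me^{-\rho})$, and that large distortion requires many bad levels.

\subsection{Two facts about the marginals}\label{sec:twofacts}

Since every sampler has the same marginals as $\tau$, we can use $\tau$ to study them.

\begin{lemma}\label{lem:integral}
$\int_{-\infty}^\infty\sigma(t)\,dt\le n-1$.
\end{lemma}
\begin{proof}
Let $T^*$ be a maximum spanning tree for the values $c_e$, so that
$|T^*\cap E_t|=\rank(E_t)$ for all $t$. Since $|T^*|=p(E)$,
\[
\int_{-\infty}^\infty\sigma(t)\,dt~=~\sum_{e\in T^*}\ln c_e-\sum_{e\in E}p_e\ln c_e.
\]
By \eqref{eq:nc}, $\prod_{e\in T^*}u_e/Z(G)=\Pr[\tau=T^*]\le\prod_{e\in T^*}u_e/c_e$.
So the first sum is at most $\ln Z(G)$.
The entropy of $\tau$ is $\ln Z(G)-\sum_ep_e\ln u_e$.
It is at most the sum of the entropies of the edge indicators, which is at most
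$\sum_ep_e(1-\ln p_e)$.
Rearranging gives $\ln Z(G)\le n-1+\sum_ep_e\ln c_e$.
\end{proof}

\begin{claim}\label{clm:path}
Let $e\in E$ and $\Gamma>1$. With probability at least $1-n/\Gamma$, every edge $f$ on the path
in $\tau$ between the ends of $e$ has $c_f>c_e/\Gamma$.
\end{claim}
\begin{proof}
Fix $f\ne e$. Exchanging $f$ for $e$ maps the trees whose path uses $f$ injectively to trees
containing $e$, and it multiplies their probabilities by $u_e/u_f$.
So $f$ is on the path with probability at most $p_eu_f/u_e=p_fc_f/c_e$.
Now sum over all $f$ with $c_f\le c_e/\Gamma$.
\end{proof}

For a cut $\delta(S)$, let $c(S)$ be the largest value of $c_e$ among its edges.
Since $u_e=p_ec_e$, and each tree has $n-1$ edges, the standard weights always satisfy
\begin{equation}\label{eq:crude}
c(S)~\le~u(\delta(S))~\le~n\,c(S),\qquad w(\delta(S))~\le~n\,c(S).
\end{equation}
Together with Claim~\ref{clm:path} for $\Gamma=n^4$ and a union bound over the edges,
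this shows that one \emph{uniform} tree has distortion at most $n^6$ with probability at least
$1-1/n$.

\subsection{The bad levels}

Put $\zeta=1/(2\rho)$ and $\Delta=2\ln(n/\zeta)$.
Let $\cE_t$ be the event that $\tau\cap E_t$ connects the ends of every edge of $E_{t+\Delta}$.
Applying Claim~\ref{clm:path} to the edges of a maximal forest of $E_{t+\Delta}$ gives
\begin{equation}\label{eq:span}
\Pr[\cE_t]~\ge~1-n^2\me^{-\Delta}~=~1-\zeta^2.
\end{equation}
Write $x_S(t)=p(\delta(S)\cap E_t)$. This is non-increasing in $t$.
We say that $S$ is \emph{stable at $t$} if
\[
x_S(t+\Delta)\ge1-\zeta\qquad\text{and}\qquad x_S(t)\le(1+\zeta)\,x_S(t+\Delta).
\]
The level $t$ is \emph{bad} if, for some $S$ that is stable at $t$, none of
$T_1,\dots,T_\rho$ meets $\delta(S)\cap E_t$.

\begin{lemma}\label{lem:bad}
For every $t$, $\Pr[\,t\text{ is bad}\,]\le13\,\sigma(t)\,\me^{-\rho}$.
\end{lemma}

The first tree will limit the number of relevant cuts, and the remaining trees will hit them.
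As in~\cite{FH}, we count the intersections of cuts with a set of well-connected edges.
As in Karger~\cite{Karger}, we do the counting by recording how a cut crosses a random tree.

\begin{proof}
Condition on $T_1$. Let $F=T_1\cap E_t$ and $N=\rank(E_t)-|F|$.
Since $\Ex[N]=\sigma(t)$, it suffices to bound the conditional probability by $13N\me^{-\rho}$.
Define
\[
\cC~=~\{\,\delta(S)\cap E_{t+\Delta}\;:\;S\text{ is stable at }t
\text{ and }\delta(S)\cap F=\emptyset\,\},
\]
and for each $C\in\cC$ fix a set $S_C$ that witnesses its membership.
If $t$ is bad then $T_2,\dots,T_\rho$ all miss some $C\in\cC$.
If $N=0$ then a cut that avoids $F$ avoids $E_t$, so $\cC$ is empty. Assume that $N\ge1$.

Draw $\tau$ independently, conditioned on $\cE_t$.
Extend $F$ to a maximal forest $F\cup J$ of $F\cup(\tau\cap E_t)$, with $J$ disjoint from $F$.
Then $|J|\le N$.
An edge of $E_{t+\Delta}$ lies in $C$ exactly when the path between its ends in $F\cup J$
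contains an odd number of edges of $\delta(S_C)\cap J$.
So the sets $\delta(S_C)\cap J$ are distinct, and
\[
\sum_{C\in\cC}N^{-|\delta(S_C)\cap J|}~\le~(1+1/N)^{N}~\le~\me.
\]
By \eqref{eq:span} and stability, the expectation of $|\delta(S_C)\cap J|$ is at most
\[
\frac{x_{S_C}(t)}{1-\zeta^2}~\le~\frac{p(C)}{1-\zeta}~=:~\alpha(C),
\]
and $\alpha(C)\ge1$. Jensen's inequality now yields $\sum_{C\in\cC}N^{-\alpha(C)}\le\me$.

Let $\beta=N\me^{-(\rho-1)(1-\zeta)}$. If $\beta\le1$ then, by \eqref{eq:nc}, the probability
that $t$ is bad is at most
\[
\sum_{C\in\cC}\me^{-(\rho-1)p(C)}~=~\sum_{C\in\cC}(\beta/N)^{\alpha(C)}
~\le~\beta\sum_{C\in\cC}N^{-\alpha(C)}~\le~\me\beta.
\]
If $\beta>1$ then the bound $\me\beta$ is trivial.
Finally, $\me\beta\le\me^{5/2}N\me^{-\rho}\le13N\me^{-\rho}$.
\end{proof}

\subsection{Bounding all cuts}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Phi$ be the Lebesgue measure of the set of bad levels.
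By Lemmas~\ref{lem:integral} and~\ref{lem:bad}, $\Ex[\Phi]\le13n\me^{-\rho}$.

Fix $S$, and put $t_0=\ln(\rho\,w(\delta(S)))$ and $t_1=\ln c(S)$.
Suppose first that the interval $I=(t_0,\,t_1-2\Delta]$ is non-empty.
For $t>t_0$ no tree meets $\delta(S)\cap E_t$, since one such edge would already have weight
greater than $w(\delta(S))$.
For $t\le t_1-\Delta$ the cut meets $E_{t+\Delta}$, so $\tau$ meets $\delta(S)\cap E_t$
whenever $\cE_t$ holds. By \eqref{eq:span}, $x_S(t)\ge1-\zeta\ge1/2$ for these $t$.
It follows that every $t\in I$ is either bad or satisfies $x_S(t)>(1+\zeta)x_S(t+\Delta)$.

Since $x_S\le n$,
\[
\int_I\ln\frac{x_S(t)}{x_S(t+\Delta)}\,dt
~=~\int_{t_0}^{t_0+\Delta}\ln x_S(t)\,dt-\int_{t_1-2\Delta}^{t_1-\Delta}\ln x_S(t)\,dt
~\le~\Delta\ln(2n).
\]
The integrand on the left is non-negative, and at levels that are not bad it exceeds
$\ln(1+\zeta)\ge1/(4\rho)$. Therefore
\[
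t_1-t_0~\le~\Phi+2\Delta+4\rho\Delta\ln(2n),
\]
and this also holds when $I$ is empty.
By \eqref{eq:crude}, $u(\delta(S))/w(\delta(S))\le\rho n\,\me^{t_1-t_0}$ and
$w(\delta(S))/u(\delta(S))\le n$.
As $S$ was arbitrary, $\ln\dist(w)\le\Phi+O(\rho\log^2(\rho n))$.
\end{proof}

\section{Sparsifiers above the threshold}\label{sec:above}

In this section we prove Theorem~\ref{thm:above}.
We encode cuts as integer vectors and weight them by a Gaussian.
The resulting sum is bounded one Gram--Schmidt coordinate at a time, a standard device
in the study of lattices (see, e.g., Klein~\cite{Klein}).

\subsection{Encoding the cuts}

Let $f_1,\dots,f_{n-1}$ be the edges of a maximum spanning tree for the values $c_e$,
ordered so that $c_1\ge\dots\ge c_{n-1}$, where $c_i=c_{f_i}$.
Let $b_i\in\bR^V$ be a signed incidence vector of $f_i$.
The \emph{code} of $S$ is the non-zero integer vector $\xi$ with
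$\xi_i=b_i^{\mathsf T}\mathbf 1_S$.
For $a>0$, its \emph{$a$-prefix} consists of the coordinates $i$ with $c_i\ge a$.
The corresponding edges $f_i$ span $E_{\ln a}$, so the $a$-prefix determines
$\delta(S)\cap E_{\ln a}$. If the prefix is zero then this set is empty.

\begin{claim}\label{clm:gs}
There are linear functions $\mu_i=\mu_i(\xi_1,\dots,\xi_{i-1})$ such that, for every $S$,
\[
\sum_ic_i(\xi_i-\mu_i)^2~\le~u(\delta(S)).
\]
\end{claim}
\begin{proof}
Let $L$ be the Laplacian of $G$ and let $\Sigma_{ij}=b_i^{\mathsf T}L^+b_j$.
The vectors $b_i$ form a basis of the range of $L$, so
$u(\delta(S))=\mathbf 1_S^{\mathsf T}L\mathbf 1_S=\xi^{\mathsf T}\Sigma^{-1}\xi$.
Write $\Sigma=RDR^{\mathsf T}$, with $R$ unit lower triangular and $D$ diagonal.
Then $0<D_{ii}\le\Sigma_{ii}=1/c_i$, and the $i$th coordinate of $R^{-1}\xi$ has the form
$\xi_i-\mu_i$.
\end{proof}

For a prefix $\pi=(\xi_1,\dots,\xi_j)$, let $Q(\pi)=\sum_{i\le j}(\xi_i-\mu_i)^2$.
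For every real $\mu$ and every $\Lambda\ge\ln3$,
\begin{equation}\label{eq:theta}
\sum_{k\in\bZ}\me^{-\Lambda(k-\mu)^2}~\le~\sum_{k\in\bZ}\me^{-\Lambda k^2}
~\le~1+3\me^{-\Lambda}.
\end{equation}
The first inequality holds because, by Poisson summation, the left side is a periodic function
of $\mu$ with positive Fourier coefficients.

\subsection{The union bound}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
We treat both tails together by allowing any non-zero $\eps>-1$.
Put $\theta=\ln(1+\eps)$ and $\Lambda=\rho g(\eps)$.
We may assume that $n\me^{-\Lambda}\le1/5$. For $C\subseteq E$, define
\[
W(C)~=~\theta\sum_{j=1}^\rho|T_j\cap C|-\eps\rho\,p(C).
\]
The usual argument for negatively correlated variables~\cite{PS} gives $\Ex[\me^{W(C)}]\le1$.
To recall it, write $\me^{\theta\mathbf 1[e\in T]}$ as $1+\eps\mathbf 1[e\in T]$ if $\eps>0$,
and as $(1+\eps)+|\eps|\mathbf 1[e\notin T]$ if $\eps<0$.
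Expanding the product over $C$ and using \eqref{eq:nc} gives
$\Ex[\me^{\theta|T\cap C|}]\le\prod_{e\in C}(1+\eps p_e)\le\me^{\eps p(C)}$.

For $0<a\le c_i$, let $\cP_{i,a}$ be the set of $a$-prefixes of codes whose first non-zero
coordinate is the $i$th.
For $\pi\in\cP_{i,a}$, let $C_a(\pi)\subseteq E_{\ln a}$ be the edge set that it determines.
Such a prefix has $\xi_i=\pm1$ and $\mu_i=0$.
Applying \eqref{eq:theta} to the later coordinates, last one first, gives
\[
\sum_{\pi\in\cP_{i,a}}\me^{-\Lambda Q(\pi)}~\le~2\me^{-\Lambda}(1+3\me^{-\Lambda})^n
~\le~5\me^{-\Lambda}.
\]
So the random variable
\[
\Psi~=~\sum_{i=1}^{n-1}\frac1{c_i}\int_0^{c_i}
\sum_{\pi\in\cP_{i,a}}\exp\big(W(C_a(\pi))-\Lambda Q(\pi)\big)\,da
\]
has expectation at most $5n\me^{-\Lambda}$, and it exceeds $1$ with at most that probability.

Suppose that $\Psi\le1$, and fix $S$.
Let $i$ be the first non-zero coordinate of its code, and let $\pi_a$ be its $a$-prefix.
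Keeping only these terms of $\Psi$ and applying Jensen's inequality, we obtain
\[
\int_0^{c_i}W(C_a(\pi_a))\,da~\le~\Lambda\int_0^{c_i}Q(\pi_a)\,da.
\]
Each edge $e\in\delta(S)$ has $c_e\le c_i$, and it lies in $C_a(\pi_a)$ exactly when $a\le c_e$.
So the left side equals $\rho\theta\,w(\delta(S))-\rho\eps\,u(\delta(S))$.
The right side is at most $\Lambda\,u(\delta(S))$, by Claim~\ref{clm:gs}. Hence
\[
\theta\,w(\delta(S))~\le~(\eps+g(\eps))\,u(\delta(S))~=~\theta\,(1+\eps)\,u(\delta(S)).
\]
Dividing by $\theta$, which has the same sign as $\eps$, proves both bounds.
\end{proof}

\subsection{Remarks on counting small cuts}

Suppose that every edge of a set $B$ has $c_e\ge K$, and let $\alpha\ge1$.
Fung and Harvey~\cite{FH} showed that the cuts of weight at most $\alpha K$ have fewer than
$n^{2\alpha}$ distinct intersections with $B$.
The encoding above halves this exponent.
The $K$-prefix $\pi$ of such a cut determines the intersection, and $Q(\pi)\le\alpha$ by
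Claim~\ref{clm:gs}.
By \eqref{eq:theta} with $\Lambda=\ln n$, the sum of $n^{-Q(\pi)}$ over all $K$-prefixes is at
most $\me^3$. So there are at most $\me^3n^\alpha$ intersections.
For fixed integer $\alpha$, a path shows that this is tight up to a constant factor.

\begin{thebibliography}{99}
\small

\bibitem{BK} A.~A. Bencz\'ur and D.~R. Karger.
Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In \emph{STOC}, 1996.

\bibitem{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak.
Maximizing a monotone submodular function subject to a matroid constraint.
\emph{SIAM J. Comput.} 40, 2011.

\bibitem{CVZ} C.~Chekuri, J.~Vondr\'ak and R.~Zenklusen.
Dependent randomized rounding via exchange properties of combinatorial structures.
In \emph{FOCS}, 2010. See also arXiv:0909.4348.

\bibitem{Edmonds} J.~Edmonds.
Matroids and the greedy algorithm. \emph{Math. Programming} 1, 1971.

\bibitem{Friedman} J.~Friedman.
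A proof of Alon's second eigenvalue conjecture and related problems.
\emph{Mem. Amer. Math. Soc.} 195, 2008.

\bibitem{FHHP} W.~S. Fung, R.~Hariharan, N.~J.~A. Harvey and D.~Panigrahi.
A general framework for graph sparsification. \emph{SIAM J. Comput.} 48, 2019.

\bibitem{FH} W.~S. Fung and N.~J.~A. Harvey.
Graph sparsification by edge-connectivity and random spanning trees. arXiv:1005.0265, 2010.

\bibitem{GRV} N.~Goyal, L.~Rademacher and S.~Vempala.
Expanders via random spanning trees. In \emph{SODA}, 2009.

\bibitem{HO} N.~J.~A. Harvey and N.~Olver.
Pipage rounding, pessimistic estimators and matrix concentration. In \emph{SODA}, 2014.

\bibitem{HLW} S.~Hoory, N.~Linial and A.~Wigderson.
Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 2006.

\bibitem{Karger} D.~R. Karger.
Minimum cuts in near-linear time. \emph{J. ACM} 47, 2000.

\bibitem{KKS} T.~Kaufman, R.~Kyng and F.~Sold\`a.
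Scalar and matrix Chernoff bounds from $\ell_\infty$-independence.
In \emph{SODA}, 2022. arXiv:2111.02177.

\bibitem{Klein} P.~Klein.
Finding the closest lattice vector when it's unusually close. In \emph{SODA}, 2000.

\bibitem{KS} R.~Kyng and Z.~Song.
A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few
random spanning trees. In \emph{FOCS}, 2018. arXiv:1810.08345.

\bibitem{LP} R.~Lyons and Y.~Peres.
\emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{PS} A.~Panconesi and A.~Srinivasan.
Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds.
\emph{SIAM J. Comput.} 26, 1997.

\bibitem{SS} D.~A. Spielman and N.~Srivastava.
Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40, 2011.

\bibitem{Tropp} J.~A. Tropp.
User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

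\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:graph}}\label{app:claims}

\begin{proof}[Proof of Claim~\ref{clm:marg}]
By Thomson's principle, $1/c_e$ is at most the energy of any unit flow between the ends of $e$.
The energies of flows on disjoint edge sets add.

(a) By (B2), the block between $X_i$ and $X_{i+1}$ contains such a flow of energy at most
$4/(32d_i)$.

(b) Let $e=xv$ with $x\in X_i$ and $v\in H\cup Y$.
First spread one unit from $x$ uniformly over $X_i$, using a block between $X_i$ and a
neighboring layer.
That block has degree at least $16d_i$, so the energy is at most $1/(8d_i)$.
Then collect the unit at $v$, using the block that contains $e$.
There $v$ has degree at least $d_i\ell/(2r)$, so the energy is at most
$2(1+2r)/(d_i\ell)\le1/(8d_i)$.
Thus $p_e\le u_e/(4d_i)$.
The edges from $x$ to $H\cup Y$ have total weight at most $2d_i$, so their total marginal is at
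most $1/2$.
By (a), each of the at most two other blocks at $x$ contributes at most $4$ to $p(\delta(x))$.

(c) Let $e=yh$, where $y$ is a site and $h$ is a hub.
By \eqref{eq:params}, $c_e\le u(\delta(y))=K+d_1\ell/r\le(1+\eta)K$.
For the other direction, spread one unit from $y$ uniformly over $H$ along the heavy edges, with
energy $1/K$.
Then collect it at $h$ using the block between $X_m$ and $H$, in which hubs have degree
$d_m\ell/(2r)$.
By (B2) and \eqref{eq:params}, this takes energy at most $4r/(d_m\ell)\le\eta/K$.
So $1/c_e\le(1+\eta)/K$. Both bounds on $p_e$ follow, since $u_e=K/(2r)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:leaf}]
The probability in question is $u_e\,Z(G-x)/Z(G)$.
The graph $G-x$ is connected because $x$ has a twin.
Ground one vertex of $G-x$ at potential zero, and let $L_0$ be the resulting reduced Laplacian
of $G-x$. Let $A$ be the matrix of the quadratic form
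\[
\varphi~\longmapsto~\min_{s\in\bR}\ \sum_{v:\,xv\in E}u_{xv}(s-\varphi_v)^2
\]
on the same space.
Eliminating $x$ from the reduced Laplacian of $G$ leaves the Schur complement $L_0+A$.
By the matrix-tree theorem,
\[
Z(G-x)=\det L_0,\qquad Z(G)=u(\delta(x))\,\det(L_0+A).
\]
Put $\Pi=(L_0+A)^{-1/2}A(L_0+A)^{-1/2}$.
The probability is then $\det(I-\Pi)\,u_e/u(\delta(x))$.

The edges at the twin of $x$ lie in $G-x$, and they alone contribute at least
$\varphi^{\mathsf T}A\varphi$ to $\varphi^{\mathsf T}L_0\varphi$.
So $A\preceq L_0$, and the eigenvalues of $\Pi$ lie in $[0,1/2]$.
On that interval $1-s\ge4^{-s}$, so $\det(I-\Pi)\ge4^{-\tr\Pi}$.

Finally, multiplying the weights of all edges at $x$ by $t$ multiplies both $u(\delta(x))$ and
$A$ by $t$.
The derivative of $\ln Z(G)$ at $t=1$ is the expected number of edges of $\tau$ at $x$, so
$p(\delta(x))=1+\tr\Pi$.
By Claim~\ref{clm:marg}(b), $\tr\Pi\le8$, and hence $\det(I-\Pi)\ge2^{-16}$.
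\end{proof}

\end{document}
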